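# THE TREND SCORE IN RANDOM SEQUENCES, FROM THE CENTRE TO THE EXTREME TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the individual probabilities of Kendall's score for $n$ random digits with a small relative error. The formula is uniform in the number of digits and holds over the whole range of the score, apart from boundedly many values at each end. Even and odd scores turn out to have unequal weights. Unequal digit probabilities and Edgeworth's approximation are also treated.

## 1 Introduction

Let $x_1,\dots,x_n$ be independent and uniformly distributed on the digits $0,1,\dots,\ell-1$, where $\ell\ge2$. Among the pairs $i<j$, let $S^+$ count those with $x_i<x_j$ and $S^-$ those with $x_i>x_j$. The test against trend uses the score
$$S=S^+-S^-.$$
Thus $0\,2\,1\,1\,2$ has the score $6-2=4$.

Lindqvist [L] states that $S$ is asymptotically normal and proves this for binary sequences, equiprobable or not. He proposes an Edgeworth correction for the tails, and leaves open its accuracy and its dependence on $\ell$.

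More is known when the frequencies of the digits are fixed. Edgeworth expansions for permutations are given in [P] and [Al], and cumulants with ties in [VMT]. Canfield, Janson and Zeilberger [CJZ] prove central and local limit theorems; the normality of our $S$ for every $\ell$ follows from the former by conditioning. Sharp tail asymptotics are known for two digits of comparable frequencies, in compact parts of the large deviation range [MPP] and near its ends [JW]. Thäle and Tuchel [TT] obtain precise large deviations when the number of tied pairs is $O(n)$. For random frequencies, the closest result I know is that of Janson [J], following [BK]. It is a local limit theorem for $S^-$, uniform in $\ell$, with absolute error $o(n^{-3/2})$.

We shall obtain *a relative error estimate for $\mathrm P(S=s)$, to every order, which is uniform in $n$, $\ell$ and $s$ at once*. We shall also see that the analogue of Janson's theorem is false for $S$. With three digits, for instance, one parity of $S$ is asymptotically three times as likely as the other.

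Several tools are borrowed: the saddle point method [D], the Fourier treatment of conditioned independent variables [H], the factorization into two-digit problems [CJZ], and the passage from zero-free regions to cumulants [LPRS]. The main difficulty is that our generating function is a sum of products, so that its zeros are not known. We find a zero-free disc for each parity separately, even when that parity is very improbable.

## 2 The Main Results

Let $m$ be the largest possible score. It is attained by a non-decreasing sequence whose frequencies are as equal as possible. By symmetry we consider integers $0\le s\le m$. If $\ell=2$ and $n$ is odd, then $S$ is always even, and odd $s$ are excluded in Theorem 1. Put
$$d=m-s,\qquad \nu=\min\{n,\ d,\ \sqrt{\ell d}\},\qquad K(z)=\log \mathrm E\bigl[e^{zS};\ S\equiv s\ (\mathrm{mod}\ 2)\bigr].$$

**Theorem 1.** *There is an absolute constant $\nu_0$ with the following property. If $\nu\ge\nu_0$ and $h\ge0$ is the solution of $K'(h)=s$, then*
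$$\mathrm P(S=s)=\frac{2\,e^{K(h)-hs}}{\sqrt{2\pi K''(h)}}\Bigl(1+O\Bigl(\frac1\nu\Bigr)\Bigr),\tag{1}$$
*with an absolute constant in the error term. For every $k$ the last factor equals $1+b_1+\dots+b_{k-1}+O_k(\nu^{-k})$, where $b_j=O_j(\nu^{-j})$.*

The $b_j$ are the usual saddle point corrections. With $\lambda_r=K^{(r)}(h)/K''(h)^{r/2}$, the number $b_j$ is the mean, for standard normal $y$, of the coefficient of $u^{2j}$ in $\exp\sum_{r\ge3}u^{r-2}\lambda_r(iy)^r/r!$. For example, $b_1=\lambda_4/8-5\lambda_3^2/24$.

Since $d\le n^2$, we have $\nu\ge\sqrt d$. Thus (1) is an asymptotic formula *as soon as $d\to\infty$, however $\ell$ behaves*.

For fixed $\ell$ there is a closed formula, and here the digits may have any probabilities $p_0,\dots,p_{\ell-1}>0$. For $t>0$ determine $y_i=y_i(t)>0$ by requiring that $\sum y_i=1$ and that $\sinh(ty_i)/p_i$ be independent of $i$. (For equiprobable digits, $y_i=1/\ell$.) Define, by continuity at $t=0$,
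$$\Lambda(t)=\sum_i y_i\log p_i+\int_0^1\log\sinh(tu)\,du-\sum_i\int_0^{y_i}\log\sinh(tu)\,du,$$
$$B(t)=\Bigl(\frac{\sinh t}{\sum_i\tanh(ty_i)\,\prod_i\cosh(ty_i)}\Bigr)^{1/2},\qquad \beta_0=(-1)^{\binom n2}\,2^{1-\ell/2}\cos\frac{(2n-\ell)\pi}4 .$$

**Theorem 2.** *Fix $\ell$ and the $p_i$, and let $t\geq 0$ solve $\Lambda'(t)=s/n^2$. Uniformly in $n$ and $s$, as $d\to\infty$,*
$$\mathrm P(S=s)=\bigl(1+(-1)^s\beta_0\bigr)\,\frac{B(t)\,e^{n(\Lambda(t)-t\Lambda'(t))}}{\sqrt{2\pi n^3\Lambda''(t)}}\,\bigl(1+O(d^{-1/2})\bigr).$$

We return to equiprobable digits. Let $\sigma^2=\mathrm ES^2$, $\Gamma=\mathrm ES^4/\sigma^4-3$ and $\beta=\mathrm E(-1)^S$. Let $\Phi$ be the normal distribution function.

**Theorem 3.** *The following hold as $n\to\infty$, uniformly in $\ell\ge2$. First,*
$$\Gamma=-\frac{54}{25n}\,\frac{\ell^2+1}{\ell^2-1}+O(n^{-2}),\qquad \beta=\beta_0+(-1)^{\binom n2}e^{-n^2/\ell}+o(1).\tag{2}$$
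*For $x=s/\sigma$ with $|x|\le c\sqrt n$, where $c>0$ is an absolute constant,*
$$\mathrm P(S=s)=\bigl(1+(-1)^s\beta\bigr)\frac{\Phi'(x)}\sigma\exp\Bigl\{\frac{\Gamma x^4}{24}+O\Bigl(\frac{1+x^2}n+\frac{x^6}{n^2}\Bigr)\Bigr\}.\tag{3}$$
*For all integers $s$, with $x=(s+\frac12)/\sigma$,*
$$\mathrm P(S\le s)=\Phi(x)+\frac\Gamma{24}\Phi^{(4)}(x)+\frac{(-1)^s\beta}{2\sigma}\Phi'(x)+O(n^{-2}).\tag{4}$$

Consequently the normal approximation has an error of exact order $1/n$. The approximation proposed in [L, (25)] has an error of exact order $n^{-3/2}$, the size of the jumps. Both orders are uniform in $\ell$, so the accuracy is governed by $n$ and not by $\ell^n$.

The ordinary local limit theorem holds if and only if $\beta\to0$. For fixed $\ell$ this requires $\ell\equiv2n+2\pmod 4$, and for $\ell\to\infty$ it requires $\ell=o(n^2)$. Finally, the error in (1) is not $o(1/\nu)$: at $s=0$ we have $\nu\asymp n$, and Section 9 gives $b_1=\Gamma/8+O(n^{-2})$.

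## 3 The Generating Function

The letters $c,C$ denote positive constants, which are absolute unless something else is said. We assume that $n$ is large.

Let $N=(N_0,\dots,N_{\ell-1})$ be the frequencies of the digits, and put
$$\mu=n/\ell,\qquad a=\lfloor\mu\rfloor,\qquad \tau(k)=\tfrac12(k-a)(k-a-1),\qquad T=\sum_i\tau(N_i).$$
Then $T\ge0$, with equality for the balanced frequencies, and $2T=\sum N_i^2-\min_N\sum N_i^2$. Counting the tied pairs gives
$$m-S=T+2S^-.\tag{5}$$
Let $A_\varepsilon$ be the event $T\equiv\varepsilon\pmod2$, where $\varepsilon=0,1$. Unless $\ell=2$ and $n$ is odd, a balanced $N$ has two equal positive entries, and moving one unit between them gives $T=1$. In the exceptional case $A_1$ is empty. We consider only non-empty $A_\varepsilon$. On such an event $S$ is symmetric, by reversal of the sequence, and its maximum is $m-\varepsilon$. Hence the $h$ of Theorem 1 exists and is unique when $d\ge2$.

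Write $[k]_z=\sinh(kz)/\sinh z$ and $[k]_z!=[1]_z\cdots[k]_z$. MacMahon's formula [A, Theorem 3.6] says that the sum of $Q^{S^-}$ over the sequences with frequencies $N$ is $(Q)_n/\prod(Q)_{N_i}$, where $(Q)_k=\prod_{j\le k}(1-Q^j)$. Equivalently,
$$\sum e^{zS}=\frac{[n]_z!}{\prod_i[N_i]_z!}.\tag{6}$$

For $h\ge0$, let $\mathrm P_h$ give each sequence a probability proportional to $e^{hS}$, and let $\mathrm P_{h,\varepsilon}$ be $\mathrm P_h$ conditioned on $A_\varepsilon$. By (6), the frequencies under $\mathrm P_h$ are $\ell$ independent copies $Y_i$ of a variable $Y$, conditioned to have sum $n$, where
$$\rho(k)=\mathrm P(Y=k)\ \propto\ q^k/[k]_h!\qquad(0\le k\le n).$$
We choose $q$ so that $\mathrm EY=\mu$. Put
$$v=\operatorname{Var}Y,\qquad\omega=\max(1,\sqrt v),\qquad\chi=v/\omega^2=\min(1,v),\qquad\delta=\mathrm P(\tau(Y)>0),$$
$$L=\max\{1,\min(n,1/h)\},\qquad n'=\min(n,\ell L),\qquad W=n'e^{-2h}+\ell\delta .$$
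The large parameter is $W$, which will prove comparable to $\nu$. The inequalities of Chebyshev and Markov give $\delta\le\chi$ and $\ell\delta\le\min(n,\ell)$. In particular $W\le2n'$.

Since $\max(e^h,1+1/k)\le[k+1]_h/[k]_h\le2e^h$,
$$\tfrac12e^{-h}\le\frac{\rho(k-1)\rho(k+1)}{\rho(k)^2}\le e^{-1/L}\qquad(0<k<n).\tag{7}$$
Thus $\rho$ is log-concave, and so are its convolution powers.

We recall two facts about any log-concave law $\rho$ on the integers, with mode $k_0$ and variance $v$. First,
$$\rho(k_0)\asymp1/\omega,\qquad\rho(k)\le C\omega^{-1}e^{-c|k-k_0|/\omega}.\tag{8}$$
Indeed, $\rho$ must fall by a factor $e$ within $\lceil e/\rho(k_0)\rceil$ steps of the mode, and it then continues to fall geometrically. This gives $v\le C/\rho(k_0)^2$, while Chebyshev's inequality gives $\rho(k_0)\ge c/\omega$. Second, if the mean is an integer, its probability is at least $c/\omega$. For by Jensen's inequality the logarithm of this probability is at least minus the entropy, and the entropy is at most $\frac12\log(2\pi e(v+\frac1{12}))$.

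Applied to sums of the $Y_i$, these facts give
$$\mathrm P\Bigl(\sum Y_i=n\Bigr)\asymp(1+\ell v)^{-1/2}\tag{9}$$
and the following *comparison principle: under $\mathrm P_h$, the joint law of at most $\lceil\ell/2\rceil$ frequencies is bounded by $C$ times the law of independent copies of $Y$.*

**Lemma 1.**

(a) $\mathrm E\bigl[e^{c|Y-\mu|/\omega+c\tau(Y)/L};\ \tau(Y)>0\bigr]\le C\delta$.

(b) *The mass of $\rho$ outside any two adjacent points is at least $c\delta$.*

(c) $\delta\ge c\,e^{-h}\min(1,\mu^2)$.

*Proof.* Suppose that the mass $\delta'$ outside $\{j,j+1\}$ is below $1/10$. One of these two points has mass at least $9/20$, so log-concavity gives $\rho(j+2)\le\sqrt{2/9}\,\rho(j+1)$. By (7),
$$\rho(j+2+i)\le\rho(j+2)\,2^{-i}e^{-i(i+1)/2L}\qquad(i\ge0),\tag{10}$$
and similarly to the left.

With $j=a$ this proves (a) for $\delta<1/10$. For larger $\delta$, note that (7) and (8) give $\rho(k)\le C\omega^{-1}e^{-c(k-k_0)^2/L}$, which forces $\omega^2\le CL$. Take the geometric mean of this bound and (8), and use $|k_0-\mu|\le C\omega$. The expectation in (a) is then at most $C$, as required.

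In (b) we may assume $\delta'<1/10$. Put $\tau'(k)=\frac12(k-j)(k-j-1)$. The function $\tau'-\tau$ is affine and is non-negative at $a$ and $a+1$, hence at $\mu$. So $\delta\le\mathrm E\tau(Y)\le\mathrm E\tau'(Y)\le C\delta'$ by (10).

In (c) we may assume $\delta<1/10$. If $a\ge1$, apply the first inequality of (7) at the heavier of the points $a,a+1$. If $a=0$, apply it at $k=1$, and note that $\rho(1)\ge\mu-C\delta$ by (10). ∎

## 4 Even and Odd Scores

**Lemma 2.** *Let $f(k)=|f(k)|e^{i\alpha(k)}$ with $|f(k)|\le1$ for $0\le k\le n$. Suppose that all second differences of $\alpha$ have distance at least $\vartheta$ from $2\pi\mathbb Z$. Then*
$$\int_{-\pi}^\pi\bigl|\mathrm Ef(Y)e^{iuY}\bigr|^\ell du\le\frac{Ce^{-c\ell\delta\vartheta^2}}{\sqrt{1+\ell v}},\qquad\Bigl|\mathrm E_h\prod_if(N_i)\Bigr|\le Ce^{-c\ell\delta\vartheta^2}.$$

*Proof.* For real $u,u'$, one of any three consecutive numbers $\alpha(k)+uk+u'$ has distance at least $\vartheta/4$ from $2\pi\mathbb Z$. Therefore
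$$1-|\mathrm Ef(Y)e^{iuY}|\ge\tfrac13\bigl(1-\cos\tfrac\vartheta4\bigr)\sum_k\min\{\rho(k-1),\rho(k),\rho(k+1)\}.$$
By unimodality the sum is the mass outside the two largest atoms. By Lemma 1(b) the right side is at least $c\delta\vartheta^2$.

Let $j=\max(1,\lfloor\ell/4\rfloor)$. By Parseval's formula and (8), the integral of the $2j$-th power is at most
$$2\pi\sum_k\rho^{*j}(k)^2\le C(1+\ell v)^{-1/2}.$$
Use the pointwise bound on the remaining $\ell-2j\ge\ell/2-1$ factors. The second assertion follows by Fourier inversion and (9). ∎

In Lemmas 3, 4 and 6 we assume $W\ge W_0$, a sufficiently large absolute constant.

**Lemma 3.** *We have $\mathrm P_h(A_0)\ge c$ and, if $A_1$ is non-empty, $\mathrm P_h(A_1)\ge c\min(1,\ell\delta)$. Moreover,*
$$\mathrm E_{h,\varepsilon}\,e^{cT/L}\le Ce^{C\ell\delta}.\tag{11}$$

*Proof.* Split the digits into two halves, so that $T=T_1+T_2\le2\max(T_1,T_2)$. The comparison principle and Lemma 1(a) give
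$$\mathrm E_h[e^{cT/L};T>0]\le\sum_{j=1,2}\mathrm E_h[e^{2cT_j/L};T_j>0]\le C\ell\delta\,e^{C\ell\delta}.\tag{12}$$
Hence (11) follows from the two lower bounds.

Lemma 2 with $f=(-1)^\tau$ gives
$$|\mathrm E_h(-1)^T|\le Ce^{-c\ell\delta}.\tag{13}$$
Both events therefore have probability at least $1/4$ when $\ell\delta$ exceeds some constant. It remains to treat $\ell\delta\le C$.

Let $a\ge1$. By Lemma 1(c), $\ell e^{-h}\le C$. Since $W$ is large, this forces $h<1$, $\ell\le C$, and $L$ large. By (12), with probability at least $1/2$ we have $T\le CL$, and then $N_i=a+O(\sqrt L)$ for all $i$. The parity of $T$ depends only on $N$ modulo 4. So each such $N$ can be moved into $A_\varepsilon$ by changing every entry by at most $3\ell$, keeping the sum. Each image has boundedly many preimages. The move multiplies the probability by boundedly many ratios $[k]_h/[k']_h$ with $k,k'=a+O(\sqrt L)$. These are bounded below, because there
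$$\partial_k\log[k]_h=h\coth(kh)\le h+1/k\le C/L.$$
Hence $\mathrm P_h(A_\varepsilon)\ge c$.

Let $a=0$, so that $\ell>n$ and $\delta<1/10$. We have $\rho(0)\ge1-\mu$, $v\ge\mu(1-\mu)$, and $\mu\ge\rho(1)\ge\mu-C\delta\ge\mu(1-C/n)$. By (9) and the lower bound for the binomial law at its mean,
$$\mathrm P_h(T=0)\ge c\sqrt{1+\ell v}\,\binom\ell n\mu^n(1-\mu)^{\ell-n}\ge c.$$
Finally, by (10),
$$\frac{\mathrm P_h(T=1)}{\mathrm P_h(T=0)}=\frac{n(n-1)}{\ell-n+1}\,\frac{\rho(0)\rho(2)}{\rho(1)^2}\ge\frac{\ell\rho(2)}4\ge\frac{\ell\delta}8.\qquad∎$$

## 5 A Disc without Zeros

**Lemma 4.** *$\mathrm E[e^{zS};A_\varepsilon]\ne0$ for $|z-h|\le c/L$.*

*Proof.* If $|z-h|\le1/(2L)$, then $|nz|\le3/2$ or $|\arg z|\le\pi/6$. So $g(k)=\log([k]_h!/[k]_z!)$ is analytic in this disc for $k\le n$. Its second difference in $k$ is
$$-\int_h^z\bigl((k+1)\coth((k+1)y)-k\coth(ky)\bigr)\,dy.$$
This is $O(|z-h|)$, since the derivative of $x\coth x$ is bounded on $\{|x|\le2\}\cup\{|\arg x|\le\pi/6\}$.

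Subtract from $g$ the affine function that agrees with it at $a$ and $a+1$. The remainder $r$ satisfies
$$|r(k)|\le\eta\,\tau(k)/L,$$
where $\eta>0$ is as small as we please if the disc is small enough. The affine part has a constant sum over the frequencies. By (6), we must show that
$$\mathrm E_{h,\varepsilon}\exp\sum_ir(N_i)\ne0.\tag{14}$$

Let $H$ be a large constant, to be fixed below. If $\ell\delta\le H$, then by (11) and convexity the left side of (14) differs from 1 by at most $\mathrm E_{h,\varepsilon}(e^{\eta T/L}-1)\le C\eta e^{CH}$. This is less than 1 for small $\eta$.

Now let $\ell\delta>H$, so that $H<\ell\delta\le\ell\chi\le\ell$. Put
$$\phi_0(u)=\mathrm Ee^{iu(Y-\mu)},\quad\phi(u)=\mathrm Ee^{r(Y)+iu(Y-\mu)},\quad\phi_*(u)=\mathrm E(-1)^{\tau(Y)}e^{r(Y)+iu(Y-\mu)}.$$
The left side of (14) is a positive multiple of $\int_{-\pi}^\pi(\phi^\ell+(-1)^\varepsilon\phi_*^\ell)\,du$. In a strip $|\operatorname{Im}u|\le c/\omega$, Lemma 1(a) gives
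$$|(\phi-\phi_0)^{(j)}|\le C\eta\delta\omega^j\quad(0\le j\le3),\qquad|\phi_0^{(j)}|\le C\chi\omega^j\quad(1\le j\le3).\tag{15}$$
For the points $a,a+1$ in the second bound, use $\mathrm E|Y-\mu|\le\mathrm E|Y-Y'|\le \mathrm E(Y-Y')^2=2v$, where $Y'$ is an independent copy. By Parseval's formula, (8) and Lemma 1(a), the integrals of $|\phi|^2$ and $|\phi_*|^2$ over a horizontal segment of length $2\pi$ in the strip are at most $C/\omega$.

By (15), $\phi'(u)=-vu+O(\chi\omega^3|u|^2+\eta\delta\omega)$. Rouché's theorem gives a zero $u_0$ of $\phi'$ with $|u_0|\le C\eta\delta/(\chi\omega)$. Then
$$|\phi(u_0+t)-\phi_0(t)|\le C\eta\delta\quad(t\in\mathbb R),\qquad(\log\phi)''(u_0)=-v(1+O(\eta)).\tag{16}$$
The function $\phi^\ell$ is entire and has period $2\pi$, since $\ell\mu=n$. So we may integrate it over $u_0+[-\pi,\pi]$.

Fix a small $c_0$. For $|t|\le c_0/\omega$ we have $|(\log\phi)'''(u_0+t)|\le C\chi\omega^3$, and Taylor's formula yields
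$$\int_{|t|\le c_0/\omega}\phi(u_0+t)^\ell dt=\phi(u_0)^\ell\sqrt{\frac{2\pi}{\ell v}}\,\bigl(1+O(\eta+(\ell\chi)^{-1/2})\bigr).$$
For small $\eta$ and large $H$, the modulus is at least
$$\omega^{-1}(\ell\chi)^{-1/2}e^{-C\eta\ell\delta}.\tag{17}$$

Next let $c_0/\omega\le|t|\le\pi$. The law of $Y-Y'$ is symmetric and unimodal, hence a mixture of uniform laws on sets $\{-j,\dots,j\}$. For such a law, one minus the characteristic function is $\asymp\min(1,j^2t^2)$. Therefore
$$1-|\phi_0(t)|^2\ge c\bigl(1-|\phi_0(c_0/\omega)|^2\bigr)\ge c\chi,$$
the last step by Taylor's formula. By (16) and the bound for $\int|\phi|^2$, these $t$ contribute at most $C\omega^{-1}e^{-c\ell\chi}$.

Finally, on the real line $\phi_*$ is within $C\eta\delta$ of $\psi(u)=\mathrm E(-1)^{\tau(Y)}e^{iu(Y-\mu)}$. Where $|\psi|\ge1/2$ we have $|\phi_*|\le e^{C\eta\delta}|\psi|$, and elsewhere $|\phi_*|\le2/3$. By Lemma 2,
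$$\int_{-\pi}^\pi|\phi_*|^\ell du\le C\omega^{-1}(\ell\chi)^{-1/2}e^{(C\eta-c)\ell\delta}+C\omega^{-1}(2/3)^\ell.$$
We can now fix $H$ so large that (17) exceeds the sum of the other contributions for all small $\eta$. This proves (14). ∎

## 6 The Characteristic Function

We begin with two digits of fixed frequencies. In this section $|\theta|\le\pi/2$, unless something else is said, and $\Theta=\min(1,L^2\theta^2)$.

**Lemma 5.** *Let $0<\gamma\le1$ and $n\ge n_0(\gamma)$. Let $k,k'\ge\gamma L$ be integers with $k+k'\le n$, and put $G(z)=[k+k']_z!/([k]_z![k']_z!)$. Then*
$$|G(h+i\theta)|\le G(h)\exp(-c_\gamma Le^{-2h}\Theta).$$

*Proof.* Constants may depend on $\gamma$. The quotient $G(h+i\theta)/G(h)$ is the characteristic function of the score of a sequence of $k$ ones and $k'$ zeros, weighted by $e^{hS}$. Let $L_0$ be large and $n_0>L_0$.

If $L\le L_0$, then $h\ge1/L_0$. With $Q=e^{-2h}$, MacMahon's sum is at most $\prod_j(1-Q^j)^{-1}\le C$. So $S^-=0$ and $S^-=1$ have probabilities at least $c$ and $cQ$, and the quotient has modulus at most $1-cQ\theta^2$.

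Let $L>L_0$, so that $h\le1/L$. As in [L], the score of a binary sequence $(\xi_j)$ is linear: it equals $\sum(2j-k-k'-1)\xi_j$. We may therefore take the $\xi_j$ independent, with odds proportional to $e^{2hj}$, and condition on $\sum\xi_j=k$. Choose the odds so that $k$ is the mean of the sum. Its variance is at most $CL$, so the condition has probability at least $c/\sqrt L$.

Some $\xi_j$ has its mean in $[c,1-c]$. This is clear if the odds pass through 1. If all odds are below 1, then $\gamma L\le k\le CL\max_j\mathrm E\xi_j$, and the opposite case is symmetric. Hence all means in some interval of $w=\lfloor\gamma L\rfloor$ indices are bounded away from 0 and 1.

Put $t=\min(\lfloor w/2\rfloor,\lfloor\pi/(2|\theta|)\rfloor)$, so that $\sin^2(t\theta)\ge c\Theta$. The interval contains at least $w/4$ disjoint pairs $(j,j+t)$. Let $Z$ count those with unequal entries. Given the sum in each pair and all the other entries, these $Z$ pairs are independent. Each contributes one of two values, differing by $2t$, with bounded odds. The quotient thus has modulus at most $\mathrm E[e^{-c\Theta Z}\mid\sum\xi_j=k]$, where we may take $c\le1$. If $L_0$ is large,
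$$\mathrm E\Bigl[e^{-Z}\Bigm|\sum\xi_j=k\Bigr]\le C\sqrt L\,e^{-cL}\le e^{-cL/2}.$$
Jensen's inequality completes the proof. ∎

**Lemma 6.** $\ |\mathrm E_{h,\varepsilon}e^{i\theta S}|\le Ce^{-cW\Theta}$.

*Proof.* Let $R$ be the sum of $\min(N_i,L)$ over all digits except one most frequent digit. Call $N$ *good* if $R\ge\gamma n'$, where $\gamma\le1/16$ will be fixed below.

*Good frequencies.* Go through the digits in order of decreasing frequency, and close a group whenever its total frequency reaches $\gamma L/4$. Each group contributes at most $L$ to $R$. The first group and the unfinished group each contribute less than $\gamma L/4$. Since $n'\ge L$, at least $\gamma n'/(2L)$ closed groups follow the first. Hence there are at least $\gamma n'/(4L)$ disjoint pairs of closed groups.

The expression (6) is the product of the functions $G$ belonging to these pairs and of other expressions of the type (6). The latter have non-negative coefficients in $e^z$. By Lemma 5,
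$$|\mathrm E_h[e^{i\theta S}\mid N]|\le\exp(-c_\gamma n'e^{-2h}\Theta).$$

*The other frequencies.* Let $R<n'/16$. Consider the most frequent digit together with all digits having $N_i\ge L$. Their number $j$ is at most $1+R/L$, so $j\le9\ell/16$ and $j\le\max(2,n/(8L))$. Their total frequency is at least $15n/16$. Since $\min_N\sum N_i^2\le n^2/\ell+n$,
$$2T\ge\frac{(15n/16)^2}j-\frac{n^2}\ell-n\ge\frac{n^2}{4j}-n\ge\frac{nL}{16}.$$
By (11), this has $\mathrm P_{h,\varepsilon}$-probability at most $Ce^{-cn}$, provided that $\ell\delta\le c_1n$ for a suitable absolute $c_1$.

If $\ell\delta>c_1n$, then $\mathrm P_h(A_\varepsilon)\ge c$. Let $Z$ count those of the first $\lceil\ell/2\rceil$ digits which occur. By Lemma 1(b), $\mathrm P(Y\ge1)\ge c\delta$, so the comparison principle gives $\mathrm E_he^{-Z}\le Ce^{-c_2n}$. Also $R\ge Z-1$. With $\gamma=\min(1/16,c_2/2)$, the probability that $N$ is not good is again at most $Ce^{-cn}$.

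We have proved the lemma with $n'e^{-2h}$ in place of $W$. This suffices for $h\le1$, and also for $\ell\delta\le1$.

*The term $\ell\delta$.* Let $h\ge1$, $\ell\delta\ge1$ and $Q=e^{-2h}$, and allow $|\theta|\le\pi$. Put $\psi_k=(Q)_k/(Qe^{-2i\theta})_k$, so that $c\le|\psi_k|\le1$. By (5) and MacMahon's formula,
$$\mathrm E_he^{i\theta S}=e^{i\theta m}\psi_n^{-1}\,\mathrm E_h\prod_if(N_i),\qquad f(k)=e^{-i\theta\tau(k)}\psi_k.$$
We have $|\arg(1-Q^ke^{-2ik\theta})|\le2k|\theta|Q^k/(1-Q^k)$. This is below $0.32|\theta|$ for $k=1$ and below $0.08|\theta|$ for $k\ge2$. Hence the second differences of $\arg f$ are within $|\theta|/2$ of $-\theta$, and Lemma 2 gives $|\mathrm E_he^{i\theta S}|\le Ce^{-c\ell\delta\theta^2}$.

For $|\theta|\le\pi/2$, use this at $\theta$ and at $\theta\pm\pi$, and divide by $\mathrm P_h(A_\varepsilon)\ge c$. The same bound follows for $\mathrm E_{h,\varepsilon}$. The geometric mean of our two bounds proves the lemma. ∎

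## 7 Approach to the Saddle Point Formula

We prove Theorem 1. Let $\varepsilon\equiv d\pmod 2$, so that $K(z)=\log\mathrm E[e^{zS};A_\varepsilon]$. At first $h\ge0$ is any number with $W\ge W_0$. We claim that
$$\mathrm E_{h,\varepsilon}e^{\zeta(m-S)}\le e^{CW}\qquad\text{for }\zeta=c/L.\tag{18}$$
If $h\le1/n$, this is immediate, since $L=n\asymp W$ and $m-S\le n^2$. Otherwise $h-\zeta\ge\max(h/2,h-\frac12)$. Convexity and MacMahon's formula then give
$$\log\mathrm E_h[e^{2\zeta S^-}\mid N]\le2\zeta\,\mathrm E_{h-\zeta}[S^-\mid N]\le2\zeta\sum_i\sum_{j\le N_i}\frac j{e^{2j(h-\zeta)}-1}\le Ce^{-2h}\sum_i\min(N_i,L).$$
This is at most $CW$, and (18) follows from (5) and (11).

By Lemma 4, the function $K(z)-K(h)-m(z-h)$ is analytic for $|z-h|\le c/L$. By (18), its real part is at most $CW$. The Borel–Carathéodory inequality yields
$$m-K'(h)\le CWL,\qquad|K^{(j)}(h)|\le j!\,C^jWL^j\quad(j\ge2).\tag{19}$$
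In particular, for $|\theta|\le c/L$,
$$\log|\mathrm E_{h,\varepsilon}e^{i\theta S}|=-K''(h)\theta^2/2+O(WL^4\theta^4).$$
Compare this with Lemma 6, taking $L\theta$ to be a small constant. For large $W_0$ we obtain $K''(h)\ge cWL^2$. By (19) such a bound persists on an interval $[h,h+c/L]$, and $K'\le m$ there. Thus
$$K''(h)\asymp WL^2,\qquad m-K'(h)\asymp WL.\tag{20}$$
Note also that $L\le CW$.

Now let $K'(h)=s$. The quantity $W$ is continuous in $h$ and is at least $n\ge\nu_0$ at 0. If $W(h)<W_0$, then $W(h_1)=W_0$ for some $h_1<h$, and $d\le m-K'(h_1)\le CW_0^2$. This is impossible when $\nu_0$ is large. So (20) applies, and $d\asymp WL$.

If $h\le1$, then $W\asymp\min(n,\ell L)$. If $h\ge1$, then $d\asymp W\le2\min(n,\ell)$. In both cases it follows that $W\asymp\nu$.

Since $S-s$ is even on $A_\varepsilon$,
$$\mathrm P(S=s)=\frac{e^{K(h)-hs}}\pi\int_{-\pi/2}^{\pi/2}\mathrm E_{h,\varepsilon}e^{i\theta(S-s)}\,d\theta.\tag{21}$$
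Substitute $y=\theta\sqrt{K''(h)}$. The range of $y$ has length $O(W^{3/2})$. For $|y|\ge W^{1/10}$ the integrand is $O(\exp(-cW^{1/5}))$ by Lemma 6. For $|y|\le W^{1/10}$ it equals
$$\exp\Bigl(-\frac{y^2}2+\sum_{j\ge3}\lambda_j\frac{(iy)^j}{j!}\Bigr),\qquad|\lambda_j|\le j!\,C^jW^{1-j/2},$$
by (19) and (20). Expand in orders of $W^{-1/2}$. The remainder of order $W^{-k}$ is bounded by $W^{-k}e^{-y^2/2}$ times a fixed polynomial in $|y|$. The terms of half-integer order are odd in $y$ and integrate to zero. The others give the $b_j$. This proves Theorem 1. ∎

## 8 Digits not Equiprobable

We prove Theorem 2. Constants may now depend on $\ell$ and the $p_i$. Put $h=t/n$, define $L$ as before, and let
$$U(k,z)=\int_0^k\log\frac{\sinh(uz)}z\,du,\qquad\Psi(N,z)=\sum_iN_i\log p_i+U(n,z)-\sum_iU(N_i,z)$$
for real positive $N_i$ with sum $n$. The function $\Psi(\cdot,h)$ is strictly concave. Its maximum is $n\Lambda(t)$, attained at $N^*=ny(t)$. The equations for the $y_i$ imply $N_i^*\ge cn$ and $|N_i^*-\mu|\le C\min(n,1/h)$.

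We have $\partial_z^2U(k,h)=\int_0^kg(u)\,du$, where $g(u)=h^{-2}-u^2/\sinh^2(uh)$ is increasing and $g(u)\asymp\min(u,1/h)^2$. Therefore
$$\partial_z^2\Psi(N^*,h)\ge\int_0^{N_1^*}\bigl(g(N_0^*+u)-g(u)\bigr)\,du\ge c\min(n,1/h)^3.\tag{22}$$
Taking the maximum over $N$ can only increase the second derivative, so $\Lambda''>0$. Further, $\Lambda'(0)=0$ and
$$n^2\Lambda'(t)=\partial_z\Psi(N^*,h)=\tfrac12\Bigl(n^2-\sum_iN_i^{*2}\Bigr)+O(h^{-2})=\tfrac12n^2(1-1/\ell)+O(h^{-2}).$$
Also $0\le\frac12n^2(1-1/\ell)-m\le C$. So $t$ exists and is unique, and $d\le C(1+h^{-2})$. For large $d$ we conclude that $h\le1$ and $L\ge c\sqrt d$. It suffices to obtain the relative error $O(1/L)$.

Let $w(N,z)$ be (6) multiplied by $\prod p_i^{N_i}$. As in (21),
$$\mathrm P(S=s)=\sum_{N:\ T\equiv d\ (2)}\frac1\pi\int_{-\pi/2}^{\pi/2}w(N,h+i\theta)\,e^{-(h+i\theta)s}\,d\theta.\tag{23}$$
The function $\log w(N,h)$ is a sum of functions of the single $N_i$, with second differences at most $-1/L$ by (7). At a lattice point $N^0$ nearest to $N^*$, their first differences agree up to $O(1/L)$. Hence
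$$w(N,h)\le Cw(N^0,h)\,e^{-c|N-N^*|^2/L}.$$
By this and Lemma 5 we may restrict (23) to $|N-N^*|\le L^{0.6}$ and $|\theta|\le L^{-1.4}$. The error is at most $Cw(N^0,h)e^{-hs}\exp(-cL^{0.2})$.

In this region apply Stirling's formula, and the trapezoidal rule to $\log(\sinh x/x)$, whose second derivative is $O((1+|x|)^{-2})$ at the points concerned. The result is
$$w(N,z)=e^{\Psi(N,z)}J(N,z)\bigl(1+O(1/L)\bigr),\qquad J^2=\frac{2\pi\sinh(nz)/z}{\prod_i\bigl(2\pi\sinh(N_iz)/z\bigr)}.$$

Use the variables $\xi=(N-N^*)/L$ and $\zeta=L(z-h)$. In a fixed neighbourhood of the origin, $\Psi/L$ has bounded derivatives of orders 2, 3, 4, and $\log J$ has bounded derivatives of orders 1, 2. For $t\le1$ this follows by scaling and compactness. For $t\ge1$, write $\log\sinh x=x-\log2+\log(1-e^{-2x})$. The terms $x$ cancel in $\log J$. In $\Psi$ they give $\frac z2(n^2-n\mu-\sum(N_i-\mu)^2)$, where $N_i-\mu=O(L)$. The last term is integrable and decays exponentially, together with its derivatives.

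The point $(N^*,h)$ is stationary for $\Psi-zs$. With $X=\sqrt L\,(\xi,L\theta)$, the integrand of (23) is thus $J(N^*,h)e^{n\Lambda(t)-hs}$ times a complex Gaussian in $X$, times
$$1+L^{-1/2}(\text{an odd polynomial in }X)+O\bigl(L^{-1}(1+|X|)^6\bigr).$$
All coefficients are bounded. The Hessian in $N$ is $-\operatorname{diag}(1/v_i)$, where $v_i=\tanh(ty_i)/h\asymp L$, and the mixed terms are imaginary. With (22), this bounds the Gaussian by $e^{-c|X|^2}$.

By Poisson summation, the sum over each residue class of $N$ modulo 4 may be replaced by $4^{1-\ell}$ times the integral, with negligible error. The odd polynomial then drops out. Completing the square, the integral of the Gaussian over $N$ is
$$(2\pi)^{(\ell-1)/2}\Bigl(\prod v_i\Big/\sum v_i\Bigr)^{1/2}e^{-n^3\Lambda''(t)\theta^2/2},$$
since $n^3\Lambda''(t)$ is the second derivative of $\max_N\Psi(N,h)$. The factor before the exponential, multiplied by $J(N^*,h)$, is $B(t)$. The integral over $\theta$, with the factor $1/\pi$, gives $2/\sqrt{2\pi n^3\Lambda''(t)}$.

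It remains to count the residue classes in (23). We have
$$(-1)^S=(-1)^{\binom n2}\prod_j(-1)^{\binom{N_j}2},\qquad(-1)^{\binom k2}=\frac{e^{-i\pi/4}i^k+e^{i\pi/4}(-i)^k}{\sqrt2}.\tag{24}$$
Multiply out, and average over the $4^{\ell-1}$ classes with $\sum N_j\equiv n$. Only the two terms in which all the signs agree survive, and their sum is $\beta_0$. The required proportion of classes is therefore $(1+(-1)^s\beta_0)/2$. This proves Theorem 2. ∎

## 9 Edgeworth's Approximation

We prove Theorem 3. The digits are again equiprobable, and we use Sections 3–7 at $h=0$, where $L=n\asymp W$.

*The cumulants.* The events $x_i=x_j$, for $i<j$, are pairwise independent. This gives $\mathrm ET\le n/2$ and $\operatorname{Var}T\le n^2$. Consequently $\mathrm E[T^2\mid A_\varepsilon]\le Cn^2$: use $\mathrm P(A_\varepsilon)\ge c$ if $\ell\delta\ge1$, and (11) otherwise.

By (6), the second and fourth cumulants of $S$ given $N$ have the form $F(n)-\sum F(N_i)$, where
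$$F(k)=\tfrac13\sum_{j\le k}(j^2-1)\qquad\text{and}\qquad F(k)=-\tfrac2{15}\sum_{j\le k}(j^4-1),$$
respectively. The second differences of these functions are $O(n)$ and $O(n^3)$. So the two cumulants differ from their values at a balanced $N$ by $O(nT)$ and $O(n^3T)$. For a mixture of symmetric laws, the fourth cumulant is the mean of the fourth cumulants plus three times the variance of the variances. Hence
$$\kappa_2=\tfrac19(1-\ell^{-2})n^3+O(n^2),\qquad\kappa_4=-\tfrac2{75}(1-\ell^{-4})n^5+O(n^4),\tag{25}$$
both for $S$ and for $S$ conditioned on $A_\varepsilon$. This gives the formula for $\Gamma$.

*The parity.* Taking expectations in (24) gives the exact formula
$$\beta=(-1)^{\binom n2}2^{-\ell/2}\sum_{j=0}^\ell\binom\ell j\Bigl(1-\frac{2j}\ell\Bigr)^n\cos\frac{(2n-\ell+2j)\pi}4.$$
By passing to subsequences, it is enough to check (2) in three cases. If $\ell$ is fixed, only the terms $j=0,\ell$ persist. If $\ell\to\infty$ and $n^2/\ell\to\infty$, then $\ell\delta\to\infty$ by Lemma 1(c), and $\beta\to0$ by (13). If $n^2/\ell\to\lambda<\infty$, the number of tied pairs tends to a Poisson variable of mean $\lambda/2$, as in the classical birthday problem. Then $(-1)^{\binom n2}\beta\to e^{-\lambda}$.

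*Formula (3).* The function $K$ is even, and by (19) its derivatives at 0 are bounded by $j!\,C^jn^{j+1}$. For $0\le x\le c\sqrt n$ we solve $K'(h)=s$ by inverting the power series. With the conditional cumulants,
$$K(h)-hs=\log\mathrm P(A_\varepsilon)-\frac{s^2}{2\kappa_2}+\frac{\kappa_4s^4}{24\kappa_2^4}+O\Bigl(\frac{x^6}{n^2}\Bigr),\qquad K''(h)=\kappa_2\Bigl(1+O\Bigl(\frac{x^2}n\Bigr)\Bigr).$$
Here $\nu\asymp n$ and $2\mathrm P(A_\varepsilon)=1+(-1)^s\beta$. Now (1) and (25) give (3).

*Formula (4).* Let $\sigma_\varepsilon^2=\sigma^2(1+u_\varepsilon)$ be the variance on $A_\varepsilon$. Then $u_\varepsilon=O(1/n)$ and $\sum_\varepsilon\mathrm P(A_\varepsilon)u_\varepsilon=0$. By (25), the standardized fourth cumulant on $A_\varepsilon$ is $\Gamma+O(n^{-2})$. Put $\widetilde\Phi=\Phi+\Gamma\Phi^{(4)}/24$.

Invert the expansion of the characteristic function in Section 7 at $h=0$, with remainder of order $n^{-3}$. For $j$ of the appropriate parity and $y=j/\sigma_\varepsilon$, this gives
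$$\mathrm P(S=j\mid A_\varepsilon)=\frac2{\sigma_\varepsilon}\Bigl(\widetilde\Phi'(y)+O\bigl(n^{-2}e^{-y^2/4}+n^{-3}\bigr)\Bigr).$$
There are $O(n^2)$ possible values of $j$. Summing by the midpoint rule, we obtain
$$\mathrm P(S\le s\mid A_\varepsilon)=\widetilde\Phi\Bigl(\frac{s+\frac12\pm\frac12}{\sigma_\varepsilon}\Bigr)+O(n^{-2})=\widetilde\Phi(x)+\Phi'(x)\Bigl(\pm\frac1{2\sigma}-\frac{xu_\varepsilon}2\Bigr)+O(n^{-2}),$$
with the upper sign for the parity of $s$. In the average over $\varepsilon$, the terms with $u_\varepsilon$ cancel and the signs give $(-1)^s\beta$. This is (4). ∎

## References

[A] G. Andrews, *The Theory of Partitions*, Addison-Wesley 1976.

[Al] W. Albers, A note on the Edgeworth expansion for the Kendall rank correlation coefficient, Ann. Statist. 6, 1978, pp. 923–925.

[BK] T. Bliem, S. Kousidis, The number of flags in finite vector spaces: asymptotic normality and Mahonian statistics, arXiv:1109.4624.

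[CJZ] E. R. Canfield, S. Janson, D. Zeilberger, The Mahonian probability distribution on words is asymptotically normal, Adv. Appl. Math. 46, 2011, pp. 109–124 (with erratum).

[D] H. Daniels, Saddlepoint approximations in statistics, Ann. Math. Statist. 25, 1954.

[H] L. Holst, Two conditional limit theorems with applications, Ann. Statist. 7, 1979.

[J] S. Janson, Generalized Galois numbers, inversions, lattice paths, Ferrers diagrams and limit theorems, arXiv:1203.6480.

[JW] T. Jiang, K. Wang, A generalized Hardy–Ramanujan formula for the number of restricted integer partitions, J. Number Theory 201, 2019.

[L] P. Lindqvist, A test against trend in random sequences, arXiv:1906.00752.

[LPRS] J. Lebowitz, B. Pittel, D. Ruelle, E. Speer, Central limit theorems, Lee–Yang zeros, and graph-counting polynomials, J. Combin. Theory Ser. A 141, 2016.

[MPP] S. Melczer, G. Panova, R. Pemantle, Counting partitions inside a rectangle, arXiv:1805.08375.

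[P] Z. Prášková-Vízková, Asymptotic expansion and a local limit theorem for a function of the Kendall rank correlation coefficient, Ann. Statist. 4, 1976, pp. 597–606.

[TT] C. Thäle, P. Tuchel, Mod-$\phi$ convergence for random variables with cyclotomic generating functions, arXiv:2608.14143.

[VMT] P. Valz, A. I. McLeod, M. Thompson, Cumulant generating function and tail probability approximations for Kendall's score with tied rankings, Ann. Statist. 23, 1995, pp. 144–160.
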